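# THE ROBUST CONSTRAINT QUALIFICATION FOR FULLY CONVEX FOLLOWERS WITH A PRESCRIBED SINGLE-VALUED REACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for robust bi-level problems with a fully convex lower level have been derived under an Abadie type robust constraint qualification (RCQ). We ask where the RCQ can be made to hold when a continuous single-valued reaction map $s:\mathbb R^n\to\mathbb R^m$ is prescribed and the fully convex, possibly non-smooth, lower level generating it may be chosen freely. We show that it can hold over a set $E$, for all regular uncertain upper-level constraints, if and only if one convex function controls $s$ at every point of $E$. For $0\le\beta<1$, every $C^{1,\beta}$ map admits such a set of Hausdorff dimension $n\beta$, and some admit none of larger dimension. A generic $C^1$ map admits only sets of dimension zero. The proofs rest on a pointwise result. If the lower level satisfies Slater's condition and has a unique solution at the reference decision, then the KKT type conditions are necessary for every regular leader exactly when this solution is a sharp minimum. Neither partial calmness nor a closedness assumption is needed, and the multiplier obeys an optimal bound. In the presence of such a sharp minimum, weak Mond-Weir duality for all linear objectives forces the reaction to be affine on the leader's feasible set.

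**Mathematics Subject Classification.** 26B25, 90C17, 90C26, 90C31, 90C46.

**Keywords.** Robust counterpart, Constraint qualification, Sharp minimum, Hausdorff dimension, Mond-Weir dual.

## Introduction

In a bi-level programming problem, a leader chooses $x$ and a follower answers with a solution $y$ of a problem that depends on $x$. The optimal value reformulation turns this hierarchy into a single-level problem, but one that violates the standard constraint qualifications. Ye and Zhu [22] introduced partial calmness to overcome this difficulty; see also Dempe *et al.* [5]. Henrion and Surowiec [11] showed that the property is restrictive. Its usual sufficient conditions, reviewed by Mehlitz *et al.* [16], give the follower weak sharp minima uniformly for all nearby $x$. Bai and Ye [2] developed directional conditions, and Luo [15] has recently used a tangential form of quasinormality.

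A second approach replaces partial calmness by a qualification of Abadie type. It was developed by Ye [20, 21] and, with convexifactors, by Kohli [13] and Gadhi [9]. Saini *et al.* [18] extended it to the model

$$
\min_{x,y}\ F_U(x,y)\quad\text{s.t.}\quad G_i(x,\nu_i)\le 0,\ i\in I,\qquad y\in\Upsilon(x),
$$

where the parameters $\nu_i$ are uncertain and $\Upsilon(x)$ is the solution set of a problem whose data are jointly convex in $(x,y)$. Under their extended non-smooth robust constraint qualification (RCQ), the closedness of a certain cone and lower-level regularity assumptions, they obtained KKT type conditions and applied them to a Mond-Weir dual.

The leader sees the follower only through $\Upsilon$, whereas the RCQ depends on the functions that describe $\Upsilon$. There is much freedom in the choice of these functions. Indeed, Baes *et al.* [1] showed that every continuous feedback law can be obtained from a jointly convex parametric program. This suggests the following question. *Given the follower's reaction, at which decisions of the leader can a fully convex description satisfy the RCQ, whatever the upper-level uncertainty may be?*

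We answer this question for continuous single-valued reactions on $\mathbb R^n$. The answer (Theorem 4.1) is a pointwise form of the control functions of Veselý and Zajíček [19]. It yields the exact Hausdorff dimension $n\beta$ that can be guaranteed for a $C^{1,\beta}$ reaction (Theorem 4.4). Jiang *et al.* [12] have recently studied how often the classical regularity conditions hold after smooth lower-level data are perturbed. Here the reaction is kept fixed, and the upper bounds apply to all of its fully convex descriptions.

Along the way we show that, under lower-level and upper-level regularity, a sharp lower-level minimum at the single reference decision already gives the KKT type conditions (Theorem 3.1). This covers problems in which the cone of [18] is not closed. It also covers a problem for which no fully convex description is partially calm. We have not found these results in the literature.

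Section 1 collects definitions and known facts, and Section 2 states the model. Section 3 contains the necessary condition and its converse. Section 4 treats prescribed reactions, and Section 5 the Mond-Weir dual. Sections 6 and 7 give the conclusion and some open problems.

## 1. Preliminaries

Norms are Euclidean and $t_+=\max\{t,0\}$. For a set $P$, we write $\operatorname{conv}P$ for the convex hull, $\operatorname{cone}P$ for the generated convex cone (containing $0$), $P^-$ for the negative polar cone and $\dim_H P$ for the Hausdorff dimension. The contingent cone is $T(P,z)$, and $N_P(z)$ is the normal cone to a convex set. The symbol $\partial$ denotes the subdifferential of convex analysis.

The class $C^{1,\beta}$ consists of the maps $\mathbb R^n\to\mathbb R^m$ with a locally $\beta$-Hölder derivative, and $C^{1,0}=C^1$. We give $C^1$ the topology of locally uniform convergence of maps and derivatives. A subset is *residual* if it contains a dense $G_\delta$ set. A map is *d.c.* if each of its components is a difference of two finite convex functions.

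**Definition 1.1** ([6]). A closed set $\partial^*F(z)$ is an *upper semi-regular convexifactor* (USRCF) of $F$ at $z$ if, for every $w$,

$$
\limsup_{t\downarrow0}\frac{F(z+tw)-F(z)}{t}\le\sup_{\xi\in\partial^*F(z)}\langle\xi,w\rangle .
$$

**Definition 1.2.** A set-valued map $\Upsilon$ with $\Upsilon(\hat x)=\{\hat y\}$ is *calm* at $\hat x$ if there is $\kappa\ge0$ such that $\|y-\hat y\|\le\kappa\|x-\hat x\|$ for all $x$ near $\hat x$ and all $y\in\Upsilon(x)$.

**Definition 1.3.** A convex function $\theta:\mathbb R^n\to\mathbb R$ *controls* $s:\mathbb R^n\to\mathbb R^m$ *at* $a$ if there are $c>0$, a matrix $M$ and a vector $p$ such that

$$
c\,\|s(x)-s(a)-M(x-a)\|\le\theta(x)-\theta(a)-\langle p,x-a\rangle \tag{1}
$$

for all $x$ near $a$.

In (1) we necessarily have $p\in\partial\theta(a)$. Control is preserved when $\theta$ is multiplied by a positive number or a finite convex function is added to it.

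**Lemma 1.4** ([17, Sections 7, 9, 10 and 23], [7, Section 6.4]).

1. *Let $f$ be closed, proper and convex on $\mathbb R^n\times\mathbb R^m$. If some $f(\hat x,\cdot)$ is proper and has a nonempty bounded set of minimizers, then $x\mapsto\inf_yf(x,y)$ is proper and convex, and the infimum is attained whenever it is finite.*
2. *A convex function that is finite at an interior point of its domain is proper, is Lipschitz near that point and has a subgradient there.*
3. *For proper convex functions, $\partial(f_1+f_2)=\partial f_1+\partial f_2$ if $f_1$ is finite and continuous at some point of $\operatorname{dom}f_2$.*
4. *If finitely many finite convex functions $g_j$ are negative at a common point, then the normal cone to $\{g_j\le0\ \forall j\}$ at $z$ is generated by the sets $\partial g_j(z)$ with $g_j(z)=0$.*
5. *(Alexandrov) A finite convex function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point.*

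## 2. Non-smooth robust bi-level model

We consider the robust counterpart

$$
(Q)\qquad \min_{x,y}\ F_U(x,y)\quad\text{s.t.}\quad G_i(x,\nu_i)\le0\ \ \forall\nu_i\in\Omega_i,\ i\in I,\qquad y\in\Upsilon(x),
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\Upsilon(x)$ is the solution set of

$$
(Q_x)\qquad \min_y\ F_L(x,y)\quad\text{s.t.}\quad g_j(x,y)\le0,\ j\in J .
$$

The index sets are finite and may be empty. The function $F_U$ is locally Lipschitz. Each $\Omega_i$ is a nonempty compact convex subset of a Euclidean space, and $G_i$ is continuous, convex in $x$ and concave in $\nu_i$. The functions $F_L$ and $g_j$ are finite and jointly convex. We call $(F_L,g_j)$ a *follower* and $(G_i,\Omega_i)$ an *upper-level system*.

Let $f$ equal $F_L$ where all $g_j\le 0$, and $+\infty$ elsewhere. Put

$$
\varphi(x)=\inf_yf(x,y),\qquad \Psi_i(x)=\max_{\nu_i\in\Omega_i}G_i(x,\nu_i),
$$

$$
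X=\{x:\Psi_i(x)\le0\ \forall i\in I\},\qquad H=\{(x,y):x\in X,\ y\in\Upsilon(x)\}.
$$

A *robust local minimizer* is a local minimizer of $F_U$ on $H$. Fix $\hat z=(\hat x,\hat y)\in H$, and let $\hat I=\{i:\Psi_i(\hat x)=0\}$ and $\hat J=\{j:g_j(\hat z)=0\}$. Directly from the definitions,

$$
\partial\varphi(\hat x)=\{p:(p,0)\in\partial f(\hat z)\}. \tag{2}
$$

**Definition 2.1.** The follower is *regular* at $\hat x$ if there is $y^0$ with $g_j(\hat x,y^0)<0$ for all $j$. The upper-level system is *regular* at $\hat x$ if $\hat x\in X$ and $N_X(\hat x)=\operatorname{cone}\bigcup_{i\in\hat I}\partial\Psi_i(\hat x)$.

The empty system is regular, and a system satisfying Slater's condition is regular at each point of $X$. The *frozen system* $\langle\nu,x-\hat x\rangle\le0$, $\|\nu\|\le1$, has $X=\{\hat x\}$ and is also regular at $\hat x$. For a regular follower, Lemma 1.4 gives

$$
\partial f(\hat z)=\partial F_L(\hat z)+\operatorname{cone}\bigcup_{j\in\hat J}\partial g_j(\hat z). \tag{3}
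$$

If, in addition, $\Upsilon(\hat x)$ is a singleton, the same lemma shows that $\varphi$ is finite and $\Upsilon$ is nonempty near $\hat x$.

### Extended non-smooth RCQ

Suppose that $\varphi$ is finite near $\hat x$. Throughout, the convexifactor of the convex function $g_j$ is taken to be its subdifferential. The RCQ of [18] then reads $A^-\subseteq T(H,\hat z)$, where

$$
A=\bigcup_{i\in\hat I}\big(\partial\Psi_i(\hat x)\times\{0\}\big)\ \cup\ \bigcup_{j\in\hat J}\partial g_j(\hat z)\ \cup\ \big(\partial F_L(\hat z)-\partial\varphi(\hat x)\times\{0\}\big).
$$

In [18] the first part is written with $\max_i\Psi_i$, which generates the same cone.

The *KKT conditions* ask for $\hat\nu_i\in\Omega_i$ and $\tau_i,\mu_j,\lambda_0\ge0$ such that $\tau_iG_i(\hat x,\hat\nu_i)=0$, $\mu_jg_j(\hat z)=0$ and

$$
\begin{aligned}
0\in{}&\operatorname{conv}\partial^*F_U(\hat z)+\sum_{i\in I}\tau_i\,\partial_xG_i(\hat x,\hat\nu_i)\times\{0\}+\sum_{j\in J}\mu_j\,\partial g_j(\hat z)\\
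&+\lambda_0\big(\partial F_L(\hat z)-\partial\varphi(\hat x)\times\{0\}\big).
\end{aligned} \tag{4}
$$

For a regular follower, expanding $\partial\varphi(\hat x)$ by (2) and (3) gives the five conditions of [18, Theorem 3.1]. The minimax theorem, applied to $G_i(x,\nu_i)-\langle\xi,x\rangle$ for $\xi\in\partial\Psi_i(\hat x)$, yields the known formula (compare [14])

$$
\partial\Psi_i(\hat x)=\bigcup\{\partial_xG_i(\hat x,\nu_i):\ \nu_i\in\Omega_i,\ G_i(\hat x,\nu_i)=\Psi_i(\hat x)\}. \tag{5}
$$

Hence the KKT conditions are equivalent to $0\in\operatorname{conv}\partial^*F_U(\hat z)+\operatorname{cone}A$. We say that they are *necessary at* $\hat z$ if they hold for every locally Lipschitz $F_U$ having $\hat z$ as a robust local minimizer, and for every bounded USRCF of $F_U$.

**Definition 2.2** (compare [4]). A decision $\hat x$ is *sharp*, with modulus $\alpha>0$, if there is $\hat y\in\Upsilon(\hat x)$ such that

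$$
f(\hat x,y)\ge\varphi(\hat x)+\alpha\|y-\hat y\|\qquad\forall y .
$$

This condition concerns the single problem $(Q_{\hat x})$. Joint convexity turns it into an estimate at all other decisions.

**Lemma 2.3.** *Let $\varphi$ be finite near $\hat x$, and let $\hat x$ be sharp with modulus $\alpha$. Then every $u$ with $\|u\|\le\alpha$ is the second component of an element of $\partial f(\hat z)$. Moreover, there are $c>0$, $M$ and $p$ such that*

$$
c\,\|y-\hat y-M(x-\hat x)\|\le f(x,y)-\varphi(\hat x)-\langle p,x-\hat x\rangle\qquad\forall(x,y). \tag{6}
$$

*In particular, $\Upsilon$ is calm at $\hat x$.*

*Proof.* Let $\|u\|\le\alpha$. The convex function $x\mapsto\inf_y\{f(x,y)-\langle u,y-\hat y\rangle\}$ has the same domain as $\varphi$ and equals $\varphi(\hat x)$ at $\hat x$. By Lemma 1.4 it has a subgradient $p_u$ there. This means that $(p_u,u)\in\partial f(\hat z)$.

Let $u_1,\dots,u_m$ be the standard basis, and choose $(p_k^\pm,\pm\alpha u_k)\in\partial f(\hat z)$. With $p_k=\frac12(p_k^++p_k^-)$ and $\xi_k=(\frac12(p_k^+-p_k^-),\alpha u_k)$, we have

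$$
(p_k,0)\pm\xi_k\in\partial f(\hat z),\qquad k=1,\dots,m. \tag{7}
$$

Thus $|\langle\xi_k,z-\hat z\rangle|\le f(z)-\varphi(\hat x)-\langle p_k,x-\hat x\rangle$ for all $z=(x,y)$. Let $M$ have the rows $(p_k^--p_k^+)/(2\alpha)$. Then $\langle\xi_k,z-\hat z\rangle$ is $\alpha$ times the $k$th coordinate of $y-\hat y-M(x-\hat x)$. Averaging over $k$ gives (6) with $c=\alpha/m$.

For $y\in\Upsilon(x)$ we have $f(x,y)=\varphi(x)$. Since $\varphi$ is Lipschitz near $\hat x$, calmness follows from (6). □

**Lemma 2.4.** *Let $\varphi$ be finite near $\hat x$, and suppose that $\|y-\hat y\|\le\kappa\|x-\hat x\|$ for all $(x,y)\in H$ near $\hat z$. If the RCQ holds at $\hat z$, or if the KKT conditions are necessary at $\hat z$, then $\hat x$ is sharp.*

*Proof.* We first show that $(0,e)\in A^-$ implies $e=0$. Under the RCQ we have $(0,e)\in T(H,\hat z)$, and the assumed bound gives $e=0$. In the other case, take the convex function

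$$
F_U(x,y)=\kappa\|e\|\,\|x-\hat x\|-\langle e,y-\hat y\rangle
$$

with its subdifferential as USRCF. The point $\hat z$ is a robust local minimizer, so $\operatorname{cone}A$ contains an element with second component $e$. Pairing it with $(0,e)\in A^-$ gives $\|e\|^2\le0$.

Since $\partial\varphi(\hat x)\neq\emptyset$, the relation $(0,e)\in A^-$ says that $F_L'(\hat z;(0,e))\le0$ and $g_j'(\hat z;(0,e))\le0$ for all $j\in\hat J$. Let $S$ be the compact set of unit vectors $e$ that satisfy the inequalities for the $g_j$. By the first part, there is $\alpha>0$ with $F_L'(\hat z;(0,e))\ge\alpha$ on $S$. If $y\ne\hat y$ is feasible for $(Q_{\hat x})$, then $(y-\hat y)/\|y-\hat y\|\in S$. Convexity now gives $F_L(\hat x,y)\ge F_L(\hat z)+\alpha\|y-\hat y\|$. □

## 3. Necessary condition

In the next theorem, the lower-level solutions at decisions other than $\hat x$ need not be sharp or unique. The proof compares the follower's answers in two opposite directions.

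**Theorem 3.1** (Necessary condition). *Let the follower and the upper-level system be regular at $\hat x$. Let $\hat x$ be sharp with modulus $\alpha$, and $\Upsilon(\hat x)=\{\hat y\}$. Then the RCQ holds at $\hat z$.*

*Suppose also that $\hat z$ is a robust local minimizer, that $\partial^*F_U(\hat z)$ is a bounded USRCF, and that $\ell>0$ is a Lipschitz constant of $F_U$ with respect to $y$ near $\hat z$. Then the KKT conditions hold with $\lambda_0=2\ell/\alpha$.*

*Proof.* Let $\sigma$ be the support function of $\partial f(\hat z)$. By Lemma 2.3 and (2),

$$
\sigma(0,e)\ge\alpha\|e\|,\qquad \sigma(d,e)\ge\varphi'(\hat x;d)\qquad\forall(d,e). \tag{8}
$$

The set $\Delta=\partial f(\hat z)-\partial\varphi(\hat x)\times\{0\}$ has the support function

$$
q(d,e)=\sigma(d,e)+\varphi'(\hat x;-d).
$$

For each $d\in\mathbb R^n$, choose $t_k\downarrow0$ and $d_k\to d$. If $d\in T(X,\hat x)$, choose them so that $\hat x+t_kd_k\in X$. For large $k$, pick $y_k\in\Upsilon(\hat x+t_kd_k)$. By calmness we may assume that $(y_k-\hat y)/t_k$ converges to some $e_d$. Thus

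$$
(d,e_d)\in T(H,\hat z)\qquad\text{whenever }d\in T(X,\hat x). \tag{9}
$$

For $\xi\in\partial f(\hat z)$ we have $\langle\xi,(t_kd_k,y_k-\hat y)\rangle\le\varphi(\hat x+t_kd_k)-\varphi(\hat x)$. Dividing by $t_k$ and using the Lipschitz continuity of $\varphi$, we get

$$
\sigma(d,e_d)\le\varphi'(\hat x;d)\qquad\forall d . \tag{10}
$$

From (8), (10) and the subadditivity of $\sigma$, we obtain for all $(d,e)$

$$
\alpha\|e+e_{-d}\|\le\sigma(d,e)+\sigma(-d,e_{-d})\le q(d,e),
$$

$$
\alpha\|e_d+e_{-d}\|\le\varphi'(\hat x;d)+\varphi'(\hat x;-d)\le q(d,e).
$$

Therefore

$$
\|e-e_d\|\le\frac2\alpha\,q(d,e). \tag{11}
$$

By regularity, both $N_X(\hat x)\times\{0\}$ and $\Delta$ lie in $\operatorname{cone}A$. Hence $(d,e)\in A^-$ implies $d\in T(X,\hat x)$ and $q(d,e)\le0$. Then $e=e_d$ by (11), and (9) proves the RCQ.

Now let $\hat z$ be a robust local minimizer and $d\in T(X,\hat x)$. By (9) and the Lipschitz continuity of $F_U$, the upper Dini derivative of $F_U$ at $\hat z$ in the direction $(d,e_d)$ is nonnegative. In the direction $(d,e)$ it is therefore at least $-\ell\|e-e_d\|$. With $\lambda_0=2\ell/\alpha$, (11) gives

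$$
\sup_{\xi\in\partial^*F_U(\hat z)}\langle\xi,(d,e)\rangle+\lambda_0q(d,e)\ge0\qquad\forall d\in T(X,\hat x),\ \forall e .
$$

In other words, the convex set

$$
W=\operatorname{conv}\partial^*F_U(\hat z)-\lambda_0\,\partial\varphi(\hat x)\times\{0\}+\lambda_0\big(\partial f(\hat z)+N_X(\hat x)\times\{0\}\big)
$$

has a nonnegative support function.

The first two summands are compact. The function $f$ is continuous at the Slater point $(\hat x,y^0)\in X\times\mathbb R^m$. By Lemma 1.4, the last bracket is the subdifferential of the sum of $f$ and the indicator function of $X\times\mathbb R^m$, so it is closed. Thus $W$ is closed and $0\in W$. Formulas (3) and (5), with upper-level regularity, turn this inclusion into the KKT conditions. □

In the spirit of Gould and Tolle [10], we next show that sharpness cannot be weakened.

**Theorem 3.2.** *Let the follower be regular at $\hat x$, and let $\Upsilon(\hat x)=\{\hat y\}$. The following are equivalent.*

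*(a) The decision $\hat x$ is sharp.*

*(b) The RCQ holds at $\hat z$ for every upper-level system that is regular at $\hat x$.*

*(c) The KKT conditions are necessary at $\hat z$ for every such system.*

*(d) $\Upsilon$ is calm at $\hat x$, and the RCQ holds at $\hat z$ for at least one system with $\hat x\in X$.*

*(e) $\Upsilon$ is calm at $\hat x$, and the KKT conditions are necessary at $\hat z$ for at least one system with $\hat x\in X$.*

*Proof.* By Theorem 3.1 and Lemma 2.3, (a) implies the other statements. Each of (d) and (e) implies (a) by Lemma 2.4. The same lemma, applied to the frozen system, for which $H=\{\hat z\}$, shows that each of (b) and (c) implies (a). □

**Remark 3.3.** Suppose that $\hat y\in\Upsilon(\hat x)$ is not known to be the only solution. Adding $\|y-\hat y\|^2$ to $F_L$ makes it unique. This changes none of the sets $\partial F_L(\hat z)$, $\partial g_j(\hat z)$ and $\partial\varphi(\hat x)$. Nor does it affect sharpness, which means that $0$ is interior to the subdifferential of $f(\hat x,\cdot)$ at $\hat y$. Hence any condition on these sets alone that guarantees (b) or (c) for all regular followers implies sharpness.

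### 3.1. Application of necessary condition

**Example 3.4** (The factor 2 is optimal). Let $n=m=1$, $I=J=\emptyset$ and

$$
F_U(x,y)=y-x,\qquad F_L(x,y)=\max\{|y|,x\}+(x-y)_+^2 .
$$

Then $\Upsilon(x)=\{x_+\}$ and $\varphi(x)=x_+$. The origin is a minimizer, and Theorem 3.1 applies with $\alpha=\ell=1$.

- Condition (4) reads $(1,-1)\in\lambda_0\big(\operatorname{conv}\{(0,1),(0,-1),(1,0)\}-[0,1]\times\{0\}\big)$. Pairing with $(1,-1)$ gives $\lambda_0\ge2$.
- Partial calmness means that $\hat z$ locally minimizes $F_U+\lambda(f-\varphi)$ on $X\times\mathbb R^m$ for some $\lambda>0$ [22]. It fails here, because this function equals $-x+\lambda x^2$ at $(x,0)$ for $x>0$.

**Example 3.5** (The cone need not be closed). Let $n=3$, $m=1$, $J=\emptyset$, $\hat z=0$ and

$$
F_L(x,y)=|y|+|x_1-x_3|,\qquad G(x,\nu)=\nu_1x_1+\nu_2x_2-x_3,\quad\|\nu\|\le1 .
$$

Every decision is sharp and the upper-level system satisfies Slater's condition, so Theorem 3.1 applies. We have $N_X(0)=\{\xi:(\xi_1^2+\xi_2^2)^{1/2}\le-\xi_3\}$ and

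$$
\operatorname{cone}A=\big(N_X(0)+\mathbb R(1,0,-1)\big)\times\mathbb R .
$$

The first factor contains $(0,1,t-\sqrt{t^2+1})$ for every $t$, but not the limit $(0,1,0)$. Thus the closedness hypothesis of [18, Theorem 3.1] fails.

## 4. Followers with a prescribed reaction

A follower *generates* $s:\mathbb R^n\to\mathbb R^m$ if $\Upsilon(x)=\{s(x)\}$ for all $x\in\mathbb R^n$. That continuous maps can be generated by jointly convex programs is the result of [1]. The point of the next theorem is to determine where such a program can be qualified.

**Theorem 4.1** (Characterization). *Let $s:\mathbb R^n\to\mathbb R^m$ be continuous and $E\subseteq\mathbb R^n$. The following are equivalent.*

*(a) Some follower generating $s$ satisfies the RCQ at $(a,s(a))$ for every $a\in E$ and every upper-level system that is regular at $a$.*

*(b) For some follower generating $s$, every $a\in E$ is sharp.*

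*(c) Some convex function $\theta:\mathbb R^n\to\mathbb R$ controls $s$ at every $a\in E$.*

*The follower in (a) and (b) can be taken without constraints. If $s$ is calm at each point of $E$, the statements are also equivalent to:*

*(d) Some follower generating $s$ satisfies, for each $a\in E$, the RCQ at $(a,s(a))$ for at least one upper-level system with $a\in X$.*

*Proof.* Lemma 2.4, with the frozen system, shows that (a) implies (b). Under calmness it also shows that (d) implies (b). Clearly (a) implies (d).

If (b) holds, put $y=s(x)$ in (6). For each $a\in E$ we obtain $c_a>0$, $M_a$ and $p_a$ such that

$$
c_a\|s(x)-s(a)-M_a(x-a)\|\le\varphi(x)-\varphi(a)-\langle p_a,x-a\rangle\qquad\forall x\in\mathbb R^n. \tag{12}
$$

This gives (c) with $\theta=\varphi$.

It remains to derive (b) from (c) with $J=\emptyset$. Such a follower is regular everywhere, so (a) will then follow from Theorem 3.1. The locally finite sum

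$$
\eta(x)=\sum_{k\ge0}\Big(\max_{\|x'\|\le k+1}\|s(x')\|\Big)(\|x\|-k+1)_+
$$

is convex and satisfies $\eta\ge\|s\|$. Put $\Phi=\theta+\eta+\|\cdot\|^2$, and let $F_L$ be the largest convex function below $\Phi(x)+\|y-s(x)\|$. Then

$$
\Phi(x)\le F_L(x,y)\le\Phi(x)+\|y-s(x)\|.
$$

So $F_L$ is finite, $\varphi=\Phi$, and $s(x)\in\Upsilon(x)$ for all $x$.

Fix $a\in\mathbb R^n$, $p\in\partial\theta(a)$ and $p'\in\partial\eta(a)$. If $a\in E$, take the vector $p$ from (1). Put $\bar p=p+p'+2a$ and

$$
B(x)=\Phi(x)-\Phi(a)-\langle\bar p,x-a\rangle .
$$

The function $B$ is the sum of the nonnegative remainders of $\theta$, $\eta$ and $\|\cdot\|^2$. Hence it dominates the right side of (1), the function $\|x-a\|^2$, and the function $\|s(x)\|-\eta(a)-\|p'\|\|x-a\|$. The last two bounds show that, for every $r>0$, there is $C_r$ with

$$
1+\|x-a\|+\|s(x)\|\le C_rB(x)\qquad\text{whenever }\|x-a\|\ge r. \tag{13}
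$$

Suppose that $c\in(0,1]$, $\varepsilon\ge0$ and $M$ satisfy

$$
c\big(\|s(x)-s(a)-M(x-a)\|-\varepsilon\big)\le B(x)\qquad\forall x. \tag{14}
$$

By the triangle inequality, the convex function

$$
(x,y)\mapsto\Phi(a)+\langle\bar p,x-a\rangle+c\big(\|y-s(a)-M(x-a)\|-\varepsilon\big)
$$

lies below $\Phi(x)+\|y-s(x)\|$, and therefore below $F_L$. At $x=a$ this gives

$$
F_L(a,y)\ge\varphi(a)+c\big(\|y-s(a)\|-\varepsilon\big)\qquad\forall y. \tag{15}
$$

For any $\varepsilon>0$, continuity of $s$ and (13) give (14) with $M=0$ and some $c$. By (15), every point of $\Upsilon(a)$ is within $\varepsilon$ of $s(a)$. Thus the follower generates $s$. For $a\in E$, (1) and (13) give (14) with $\varepsilon=0$, and (15) says that $a$ is sharp. □

We call $E$ *qualifiable for $s$* if (a)–(c) hold. If $s$ is locally Lipschitz, statement (d) has the following consequence. In any problem $(Q)$ whose follower generates $s$, the set of all $x\in X$ such that the RCQ holds at $(x,s(x))$ is qualifiable. The upper bounds below therefore apply to every such problem.

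**Remark 4.2.** Calmness cannot be dropped in (d). Generate $s(x)=x^{1/3}$ by a follower without constraints, add $|x|$ to $F_L$, and take $I=\emptyset$. At the origin, $A\supseteq[-2,2]\times\{0\}$, so $A^-\subseteq\{0\}\times\mathbb R=T(H,0)$. The RCQ holds for this system, but $0$ is not sharp, by Lemma 2.3.

Let $P(s)$ be the set of points $a$ at which $s(x)=s(a)+M(x-a)+O(\|x-a\|^2)$ for some matrix $M$. The restrictions in the next result are akin to Zajíček's theorem [23] that the singular points of a convex function lie on countably many d.c. surfaces.

**Corollary 4.3.** *Let $s:\mathbb R^n\to\mathbb R^m$ be continuous.*

1. *A countable union of qualifiable sets is qualifiable. A countable set is qualifiable if and only if $s$ is calm at each of its points.*
2. *The set $P(s)$ is qualifiable, and it contains every qualifiable set up to a Lebesgue null set. In particular, a qualifiable set of full measure exists if and only if $P(s)$ has full measure.*
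3. *If $s$ is d.c., then $\mathbb R^n$ is qualifiable. If $\mathbb R^n$ is qualifiable, then $s$ is locally d.c. on a dense open set.*

*Proof.* 1. Let $\theta_k$ control $s$ on $E_k$. For sufficiently small $\varepsilon_k>0$, the series $\sum\varepsilon_k\theta_k$ converges locally uniformly, and its sum controls $s$ on $\bigcup E_k$. Control at $a$ implies calmness at $a$. Conversely, $\|\cdot-a\|$ controls at $a$ every map that is calm there.

2\. The function $\|\cdot\|^2$ controls $s$ on $P(s)$. For any $\theta$, Alexandrov's theorem shows that the right side of (1) is $O(\|x-a\|^2)$ at almost every $a$.

3\. If $s_k=v_k-w_k$ with $v_k,w_k$ convex, then $\sum_k(v_k+w_k)$ controls $s$ at every $a$. Indeed, take as the $k$th row of $M$ the difference of subgradients of $v_k$ and $w_k$ at $a$, and as $p$ the sum of all these subgradients.

Conversely, let (12) hold for every $a$, and let $E_N=\{a:c_a\ge1/N\}$. At each point of $E_N$, the continuous function $N\varphi+s_k$ has an exact affine minorant on $\mathbb R^n$. If $E_N\neq\emptyset$, the supremum of these minorants is a finite convex function. It agrees with $N\varphi+s_k$ on $E_N$, and hence on $\operatorname{cl}E_N$. So $s$ is locally d.c. on $\bigcup_N\operatorname{int}\operatorname{cl}E_N$, which is dense by Baire's theorem. □

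Thus $\mathbb R^n$ is qualifiable for every $C^{1,1}$ reaction. The next theorem measures exactly how much can be lost below this smoothness.

**Theorem 4.4** (Dimension of qualifiable sets). *Let $n,m\ge1$ and $0\le\beta<1$.*

*(a) There is a nonempty set $E\subseteq\mathbb R^n$ with $\dim_HE=n\beta$ that is qualifiable for every $s\in C^{1,\beta}$.*

*(b) There is $s\in C^{1,\beta}$ all of whose qualifiable sets have Hausdorff dimension at most $n\beta$.*

*(c) For a residual set of maps $s\in C^1$, all qualifiable sets have Hausdorff dimension zero.*

For comparison, Buczolich and Seuret [3] found the dimension $n-1+\beta$ for the set where a typical convex function has pointwise exponent $1+\beta$. The value $n\beta$ arises here because a reaction can force $\varphi$ to curve in all directions at once.

For $N\in\mathbb N$ and $0<r\le1$, define

$$
\omega_N(s,r)=\inf_{S,L}\ \max_{x\in S}\|s(x)-L(x)\|,
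$$

where $S$ runs over the segments of length $r$ in the ball $\{\|x\|\le N\}$, and $L$ over the affine maps. For $0<\gamma<1$, call $s$ *$\gamma$-rough* if, for every $N$, there are arbitrarily small $r$ with $\omega_N(s,r)>r^{1+\gamma}$.

**Lemma 4.5.** *If $s$ is continuous and $\gamma$-rough, then $\dim_HE\le n\gamma$ for every qualifiable set $E$.*

*Proof.* With the data of (12), $E$ is the union of the sets

$$
E_N=\{a\in E:\ \|a\|\le N,\ \|p_a\|\le N,\ c_a\ge1/N\}.
$$

Fix $N$ and $r$ with $\omega_N(s,r)>r^{1+\gamma}$. Let $a,a'\in E_N$ satisfy $\|a'-a\|\ge r$, and put $v=(a'-a)/\|a'-a\|$.

Denote the right side of (12) by $B_a(x)$. This function is convex, nonnegative and zero at $a$. So $B_a(a+tv)$ and $B_a(a+tv)/t$ are nondecreasing in $t>0$. Applying (12) on the segment $[a,a+rv]$ gives $r^{1+\gamma}<NB_a(a+rv)$. Hence

$$
\frac{r^\gamma}N<\frac{B_a(a')}{\|a'-a\|}\le\frac{B_a(a')+B_{a'}(a)}{\|a'-a\|}=\langle p_{a'}-p_a,v\rangle\le\|p_{a'}-p_a\|. \tag{16}
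$$

Cover the ball $\{\|p\|\le N\}$ by at most $Cr^{-n\gamma}$ sets of diameter at most $r^\gamma/N$, where $C$ depends only on $n$ and $N$. By (16), the points $a\in E_N$ whose $p_a$ lies in one given member of the cover form a set of diameter at most $r$. Since $r$ can be arbitrarily small, $E_N$ has finite $n\gamma$-dimensional Hausdorff measure. □

**Lemma 4.6.** *For $0\le\beta<1$ there is $s_\beta\in C^{1,\beta}$ such that $\omega_N(s_\beta,r)/r^{1+\gamma}\to\infty$ as $r\downarrow0$, for all $N$ and all $\gamma>\beta$.*

*Proof.* We use a Weierstrass type series in which the coordinates take turns. Choose $b\ge5$ so large that $\pi^2n\sum_{l\ge1}(4b^{\beta-1})^l\le1$. Let $i(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$, and put

$$
\delta_k=k^{-2}b^{-k(1+\beta)},\qquad w(x)=\sum_{k\ge1}\delta_k\cos(b^kx_{i(k)}),\qquad s_\beta=(w,0,\dots,0).
$$

The gradient of the $k$th term has supremum norm at most $k^{-2}$ and $\beta$-Hölder seminorm at most $2k^{-2}$. Hence $s_\beta\in C^{1,\beta}$.

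Let $S=[a,a+rv]$ with $\|v\|=1$ and $r\le1$. Choose $i$ with $|v_i|\ge n^{-1/2}$. Let $k$ be the least positive integer with $i(k)=i$ and $3\pi\sqrt n\,b^{-k}\le r$. Using minimality if $k>n$, and $r\le1$ otherwise, we get

$$
\frac{b^{-n}}{3\pi\sqrt n}\,r\le b^{-k}\le r. \tag{17}
$$

Put $h=\pi/(b^k|v_i|)$, so that $h\le\pi\sqrt n\,b^{-k}\le r/3$. As $t$ runs through $[h,2h]$, the number $b^k(a_i+tv_i)$ covers an interval of length $\pi$. Choose $t$ for which it is a multiple of $\pi$, and let $x=a+tv$. Then $x\pm hv\in S$.

Consider the second difference $w(x+hv)+w(x-hv)-2w(x)$ term by term. The $k$th term has absolute value $4\delta_k$. The later terms contribute at most

$$
4\sum_{j>k}\delta_j\le\frac{4\delta_k}{b-1}\le\delta_k .
$$

Since $k/j\le2^{k-j}$, the earlier terms contribute at most

$$
\sum_{j<k}\delta_jb^{2j}h^2\le\pi^2n\,\delta_k\sum_{j<k}(k/j)^2\,b^{(k-j)(\beta-1)}\le\delta_k .
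$$

So the second difference has absolute value at least $2\delta_k$. Second differences of affine functions vanish, and therefore $\max_S|w-L|\ge\delta_k/2$ for every affine $L$. By (17),

$$
\frac{\delta_k}{r^{1+\gamma}}\ge\Big(\frac{b^{-n}}{3\pi\sqrt n}\Big)^{1+\gamma}k^{-2}b^{k(\gamma-\beta)},
$$

and $k\to\infty$ as $r\downarrow0$, uniformly in $S$. □

*Proof of Theorem 4.4.* (a) For $\beta=0$ a single point will do, by Corollary 4.3. Otherwise, let $0<\gamma<\beta$ and $\rho=2^{-1/\gamma}$. Let $K_\gamma\subseteq[0,1]$ be the self-similar Cantor set whose $k$th generation consists of $2^k$ intervals of length $\rho^k$. Its $n$-fold product $K_\gamma^n$ consists of $2^n$ separated copies of itself with ratio $\rho$, so $\dim_HK_\gamma^n=n\gamma$ [8, Theorem 9.3].

Let $D_k$ be the set of the $2^{k+1}$ endpoints of generation $k$. Since $2\rho^\beta<1$, the function

$$
\psi(t)=\sum_{k\ge1}\rho^{k\beta}\sum_{\zeta\in D_k}|t-\zeta|
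$$

is finite and convex. For $t\in K_\gamma$, put $p(t)=\sum_k\rho^{k\beta}\sum_{\zeta\in D_k}\operatorname{sign}(t-\zeta)$, with $\operatorname{sign}0=0$. Then

$$
\psi(t+h)-\psi(t)-p(t)h=\sum_{k\ge1}\rho^{k\beta}\sum_{\zeta\in D_k}\big(|t+h-\zeta|-|t-\zeta|-h\operatorname{sign}(t-\zeta)\big),
$$

and every bracket is nonnegative.

Given $0<|h|\le2$, choose $k\ge1$ with $2\rho^k<|h|\le2\rho^{k-1}$. Take the interval of generation $k$ that contains $t$. Let $\zeta$ be its right endpoint if $h>0$, and its left endpoint if $h<0$. The corresponding bracket equals $|h|$ if $\zeta=t$, and $2(|h|-|t-\zeta|)\ge|h|$ otherwise. Hence

$$
\psi(t+h)-\psi(t)-p(t)h\ge\rho^{k\beta}|h|\ge(\rho/2)^\beta|h|^{1+\beta}.
$$

Now $\sum_i|h_i|^{1+\beta}\ge\|h\|^{1+\beta}$ for $h\in\mathbb R^n$, and a $C^{1,\beta}$ map has first-order remainder $O(\|h\|^{1+\beta})$. Thus $\theta(x)=\sum_i\psi(x_i)$ controls every $s\in C^{1,\beta}$ on $K_\gamma^n$. Let $E$ be the union of these sets along a sequence $\gamma\uparrow\beta$. It has dimension $n\beta$ and is qualifiable by Corollary 4.3.

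(b) The map $s_\beta$ is $\gamma$-rough for all $\gamma\in(\beta,1)$. Apply Lemma 4.5 and let $\gamma\downarrow\beta$.

(c) Fix $\gamma\in(0,1)$. Each function $\omega_N(\cdot,r)$ is $1$-Lipschitz for the supremum norm on $\{\|x\|\le N\}$. So the set of $\gamma$-rough maps,

$$
\bigcap_{N,k}\ \bigcup_{0<r<1/k}\{s\in C^1:\omega_N(s,r)>r^{1+\gamma}\},
$$

is a $G_\delta$ set. Let $s_0$ be the map of Lemma 4.6 for $\beta=0$. If $s$ is of class $C^2$ and $t>0$, then

$$
\omega_N(s+ts_0,r)\ge t\,\omega_N(s_0,r)-O(r^2),
$$

so $s+ts_0$ is $\gamma$-rough. These maps are dense in $C^1$. Intersecting over $\gamma=1/2,1/3,\dots$ and applying Lemma 4.5 completes the proof. □

### 4.1. Comparison with partial calmness

In Example 3.4, partial calmness could be restored by describing the same reaction differently. This is not always possible, even when every decision is sharp.

**Example 4.7.** Let $n=m=1$, $I=\emptyset$, $s(x)=x^3\sin(1/x)$ with $s(0)=0$, and $F_U(x,y)=y-s(x)$. Both functions are of class $C^1$, and every point of the graph of $s$ is a minimizer. Since $P(s)=\mathbb R$, some follower without constraints generates $s$ and makes every decision sharp. Theorem 3.1 then applies at every feasible point.

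However, no follower generating $s$ makes the problem partially calm at the origin. Otherwise there would be $\lambda,\varepsilon>0$ such that

$$
s(x)+\lambda\varphi(x)=\min_{|y|\le\varepsilon}\{y+\lambda f(x,y)\}
$$

for all $x$ near $0$. The right side is convex. So $s$ would be a difference of convex functions near $0$, and $s'$ would have bounded variation on a neighborhood of $0$. This contradicts $s'(1/(k\pi))=(-1)^{k+1}/(k\pi)$.

## 5. Robust bi-level Mond-Weir dual

In our notation, the dual introduced in [18] is

$$
\begin{aligned}
\text{(RBMWD)}\qquad\max\ \ &F_U(u,v)\\
\text{s.t.}\ \ &\text{inclusion (4) holds with }(u,v,\nu_i)\text{ in place of }(\hat x,\hat y,\hat\nu_i),\\
&F_L(u,v)\ge\varphi(u),\quad\tau_iG_i(u,\nu_i)\ge0,\quad\mu_jg_j(u,v)\ge0,\\
&\nu_i\in\Omega_i,\quad\tau_i,\mu_j,\lambda_0\ge0 .
\end{aligned}
$$

*Weak duality* means that $F_U(x,y)\ge F_U(u,v)$ for all $(x,y)\in H$ and all dual feasible points. For convex $F_U$ we take $\partial^*F_U=\partial F_U$.

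Weak duality is proved in [18] under a $\partial^*$-quasiconvexity assumption on $F_L-\varphi$. With the convexifactor that occurs in the dual, this assumption at $\hat z$ says that

$$
F_L(z)-\varphi(x)\le0\ \Longrightarrow\ \langle\xi,z-\hat z\rangle\le0\quad\forall\xi\in\partial F_L(\hat z)-\partial\varphi(\hat x)\times\{0\}, \tag{18}
$$

for all $z=(x,y)$. Together with sharpness, it leaves very few reactions.

**Theorem 5.1** (Rigidity of weak duality). *Let $\hat z\in H$, let the follower be regular at $\hat x$, and let $\hat x$ be sharp. Suppose that either (18) holds, or weak duality holds for every linear $F_U$. Then there is a matrix $M$ such that*

$$
y=\hat y+M(x-\hat x)\qquad\forall(x,y)\in H .
$$

*Conversely, every affine map is generated by a follower for which all decisions are sharp and weak duality holds for every convex $F_U$ and every upper-level system.*

*Proof.* Take $p_k$, $\xi_k$ and $M$ from the proof of Lemma 2.3. By (7), the convexity of $\partial f(\hat z)$ and (2), we have $p_k\in\partial\varphi(\hat x)$. Hence (3) and (7) give

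$$
\pm\xi_k\in\partial F_L(\hat z)-\partial\varphi(\hat x)\times\{0\}+\operatorname{cone}\bigcup_{j\in\hat J}\partial g_j(\hat z). \tag{19}
$$

Let $z\in H$. If (18) holds, then (19) and the convexity of the $g_j$ give $\langle\pm\xi_k,z-\hat z\rangle\le0$. In the other case, (19) shows that $\hat z$ is dual feasible for $F_U=\mp\langle\xi_k,\cdot\rangle$, with $\lambda_0=1$ and $\tau_i=0$. Weak duality gives the same two inequalities. In both cases $\langle\xi_k,z-\hat z\rangle=0$ for all $k$, which is the assertion.

For the converse, let $s$ be affine and take $F_L(x,y)=\|y-s(x)\|$, so that $\varphi=0$. Let $(x,y)\in H$, and let $(u,v,\nu,\tau,\lambda_0)$ be dual feasible. The point $(u,v)$ minimizes the convex function $F_U+\sum_i\tau_iG_i(\cdot,\nu_i)+\lambda_0F_L$. This function is at least $F_U$ at $(u,v)$ and at most $F_U$ at $(x,y)$. Weak duality follows. □

By Theorem 3.2, sharpness in Theorem 5.1 is implied by the RCQ when the reaction is unique and calm at $\hat x$. In that situation, the RCQ and (18) together allow $y$ to be eliminated from $(Q)$ by an affine substitution.

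## 6. Results and conclusion

For a regular fully convex follower with a unique solution at the reference decision, the RCQ holds for all regular upper-level systems exactly when that solution is a sharp minimum. The KKT conditions then hold at robust local minimizers with $\lambda_0=2\ell/\alpha$, and the factor $2$ is optimal.

For a prescribed continuous single-valued reaction on $\mathbb R^n$, the sets on which this can be arranged are those on which one convex function controls the reaction. For $0\le\beta\le1$, Corollary 4.3 and Theorem 4.4 give

$$
\min_{s\in C^{1,\beta}}\ \sup\{\dim_HE:\ E\text{ is qualifiable for }s\}=n\beta .
$$

Thus full convexity alone allows every continuous reaction, while the RCQ imposes a condition of second-order type on it. At a regular sharp decision, the additional quasiconvexity used for Mond-Weir duality allows only affine reactions.

## 7. Future directions

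Section 4 is restricted to single-valued reactions, and a characterization for set-valued reactions remains to be found. The followers constructed in Theorem 4.1 have non-smooth objectives. It would be useful to know which sets are qualifiable when the objective and finitely many constraints must be smooth. One may also ask for the counterpart of Theorem 3.1 when the uncertain upper-level constraints depend on the follower's variable.

## References

[1] M. Baes, M. Diehl and I. Necoara, Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Trans. Autom. Control* **53** (2008) 1963–1967.

[2] K. Bai and J.J. Ye, Directional necessary optimality conditions for bilevel programs. *Math. Oper. Res.* **47** (2022) 1169–1191.

[3] Z. Buczolich and S. Seuret, Multifractal properties of typical convex functions. Preprint arXiv:1704.02816 (2017).

[4] J.V. Burke and M.C. Ferris, Weak sharp minima in mathematical programming. *SIAM J. Control Optim.* **31** (1993) 1340–1359.

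[5] S. Dempe, J. Dutta and B.S. Mordukhovich, New necessary optimality conditions in optimistic bilevel programming. *Optimization* **56** (2007) 577–604.

[6] J. Dutta and S. Chandra, Convexifactors, generalized convexity, and optimality conditions. *J. Optim. Theory Appl.* **113** (2002) 41–64.

[7] L.C. Evans and R.F. Gariepy, Measure Theory and Fine Properties of Functions. CRC Press (1992).

[8] K. Falconer, Fractal Geometry: Mathematical Foundations and Applications. Wiley (1990).

[9] N.A. Gadhi, Comments on "A note on the paper 'Optimality conditions for optimistic bilevel programming problem using convexifactors'". *J. Optim. Theory Appl.* **189** (2021) 938–943.

[10] F.J. Gould and J.W. Tolle, A necessary and sufficient qualification for constrained optimization. *SIAM J. Appl. Math.* **20** (1971) 164–172.

[11] R. Henrion and T. Surowiec, On calmness conditions in convex bilevel programming. *Appl. Anal.* **90** (2011) 951–970.

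[12] X. Jiang, C. He, M. Hong and S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. Preprint arXiv:2605.14409 (2026).

[13] B. Kohli, Optimality conditions for optimistic bilevel programming problem using convexifactors. *J. Optim. Theory Appl.* **152** (2012) 632–651.

[14] G.M. Lee and P.T. Son, On nonsmooth optimality theorems for robust optimization problems. *Bull. Korean Math. Soc.* **51** (2014) 287–301.

[15] H. Luo, Necessary optimality conditions for bilevel programming using tangential subdifferentials. Preprint arXiv:2609.36948 (2026).

[16] P. Mehlitz, L.I. Minchenko and A.B. Zemkoho, A note on partial calmness for bilevel optimization problems with linearly structured lower level. *Optim. Lett.* **15** (2021) 1277–1291.

[17] R.T. Rockafellar, Convex Analysis. Princeton University Press (1970).

[18] S. Saini, N. Kailey and I. Ahmad, Optimality conditions and duality results for a robust bi-level programming problem. *RAIRO-Oper. Res.* **57** (2023) 525–539.

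[19] L. Veselý and L. Zajíček, Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* **289** (1989).

[20] J.J. Ye, Nondifferentiable multiplier rules for optimization and bilevel optimization problems. *SIAM J. Optim.* **15** (2004) 252–274.

[21] J.J. Ye, Constraint qualifications and KKT conditions for bilevel programming problems. *Math. Oper. Res.* **31** (2006) 811–824.

[22] J.J. Ye and D.L. Zhu, Optimality conditions for bilevel programming problems. *Optimization* **33** (1995) 9–27.

[23] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* **29** (1979) 340–348.
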